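# Sharp convergence rates for composite relaxations of Lipschitz functions over a box

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast the composite relaxations of He and Tawarmalani approach their limit as estimators are added. We consider Lipschitz inner- and outer-functions over a box. Each inner-function may use arbitrary convex underestimators and concave overestimators, with at most $n$ distinct bounds among them. If each inner-function depends on at most $m$ variables and the bounds are placed optimally, the worst-case distance to the limiting relaxation has order $n^{-2}$ for $m=1$, $n^{-4/3}$ for $m=2$, $(n\log n)^{-1}$ for $m=3$, and $n^{-1}$ for $m\ge 4$. The lower bounds hold on a constant fraction of the box, already for the product of a convex function and a variable. In contrast, every fixed Lipschitz inner-function that is definable in an o-minimal structure, as the usual factorable functions are, admits the rate $O(n^{-2})$ in any number of variables. The proofs also give the sharp worst-case rates for approximating a convex body by the convex hull of $n$ parallel sections in a prescribed direction.

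**Keywords** Mixed-integer nonlinear programs · Composite relaxations · Convergence rates · Approximation of convex bodies · O-minimal structures

**Mathematics Subject Classification** 90C26 · 90C30 · 52A27

## 1 Introduction

Global solvers for mixed-integer nonlinear programs relax an expression one composition at a time. To relax $\phi\circ(f_1,\dots,f_d)$, factorable programming [12] convexifies the outer-function $\phi$ over the ranges of the inner-functions $f_i$. He and Tawarmalani [8] obtain tighter relaxations by using estimators of each $f_i$, together with a bound on each estimator. They record this information in a polytope $P$ and reduce convexification over $P$ to convexification over a product of simplices $Q$.

The size of $Q$ is governed by the number of distinct bounds. Estimators that share a bound can be merged, and each bound contributes one vertex to a simplex. With $n$ bounds for each inner-function, the separation linear program in [8] has $n^d$ constraints. It is therefore natural to ask how many bounds are needed to come within a given tolerance of the best relaxation that the framework can produce.

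Later work has developed the framework in several directions. Supermodular outer-functions are treated in [9,10]. In [9], the limit with infinitely many estimators is expressed as an optimal transport problem, under a convexity assumption on $\phi$. Zhu, He and Tawarmalani [21] show that this limit can differ from the convex hull, and they reach the hull by a different construction. Convergence orders have been derived for other relaxations when the box shrinks [3,20]. To our knowledge, sharp rates in the number of bounds have not been studied. Classical results on polyhedral approximation [4,6,15] lead to the rate $n^{-2}$ for univariate inner-functions. For two or more variables, they do not improve on the rate $n^{-1}$ of equally spaced bounds.

We settle the question for Lipschitz functions over a box. When each inner-function depends on at most $m$ variables, the worst-case distance to the limit, with $n$ optimally placed bounds, has the following order.

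| $m$ | $1$ | $2$ | $3$ | $\ge 4$ |
|---|---|---|---|---|
| $r_m(n)$ | $n^{-2}$ | $n^{-4/3}$ | $(n\log n)^{-1}$ | $n^{-1}$ |

The upper bounds are uniform over the box, allow the inner-functions to share variables, and use a placement that does not depend on $\phi$. The functions in the lower bounds depend on $n$ when $m\le3$, while a single function serves for all $n$ when $m\ge4$. We also show that a fixed Lipschitz factorable inner-function admits the rate $O(n^{-2})$ for every $m$, with a constant that depends on the function. These results count bounds. They do not address the cost of computing the bounds or of evaluating the estimators.

The proofs reduce the choice of bounds to a packing problem: how many points $w_1,w_2,\dots$ fit in an $(m-1)$-dimensional cube if $\|w_i-w_j\|^2\ge\delta|i-j|$? For $m=3$, we show that $N$ points in the plane with $\|w_i-w_j\|^2\ge|i-j|$ have diameter $\Omega(\sqrt N\log N)$, which is sharp. The packing problem is a quantitative relative of the Morse–Sard theorem [1,2,19], and related qualitative questions about segments on convex surfaces are studied in [14].

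Three ideas are adapted from earlier work. We parametrize a boundary point by its sum with a normal vector, as in [4,6,13]. Our Cantor sets follow Whitney's example [18]. For factorable functions, we select a worst point at each level, as Kurdyka does for gradients [11].

**Notation** We write $\operatorname{conv}(g)$ and $\operatorname{conc}(g)$ for the convex and concave envelopes of $g$ over the box on which it is defined, and $\operatorname{conv}(S)$ for the convex hull of a set $S$. The symbol $|S|$ denotes cardinality or length, as appropriate. All random vectors have finite support. We will use the elementary inequality

$$\sum_{j\in\mathbb Z}\min\{\alpha 2^{-j},\beta 2^{j}\}\le4\sqrt{\alpha\beta}\qquad(\alpha,\beta>0).\tag{1}$$

## 2 Sensitivity of the relaxation to the bounds

Consider the product $tf(x)$, where $t\in[0,1]$. If $u$ is convex and $u\le\min\{f,a\}$, then

$$tf(x)\ge u(x)-a(1-t).\tag{2}$$

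This is the inequality $e_3$ in Theorem 1 of [8]. Its strength can depend sharply on $a$.

**Example 1** Let $f(x)=\max\{\frac12-x,\frac{1-x}4\}$ on $[0,1]$, and consider $(x,t)=(\frac14,\frac12)$. With $u(x)=\frac{1-x}4$ and $a=\frac14$, the right-hand side of (2) equals $\frac1{16}$.

Now let $u$ be any convex underestimator with bound $b$. Writing $\frac14$ as a convex combination of $0$ and $\frac13$, and then of $0$ and $1$, gives $u(\frac14)\le\min\{\frac18+\frac b4,\frac{3b}4\}$. Hence (2) yields at most $\frac1{16}-\frac14|b-\frac14|$. An even number $n$ of equally spaced bounds in $[0,\frac12]$ therefore loses at least $\frac{1}{16(n-1)}$. Lemma 3 will show that no other inequality of the relaxation recovers this loss. □

Thus, an affine piece of $f$ calls for a bound near its own maximum over the box. Informally, the rate of convergence depends on how many such pieces, with different maxima, a convex function can have.

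## 3 A framework for measuring convergence

### 3.1 The tightest relaxation with given bounds

Let $X$ be a unit cube of any dimension. Let $\mathcal F_m$ be the class of functions $f:X\to[0,1]$ that depend on at most $m$ variables and are $1$-Lipschitz in each of them. Any Lipschitz function of $m$ variables over a box has this form after affine rescaling. We assume that $\phi:[0,1]^d\to\mathbb R$ is $\Lambda_i$-Lipschitz in its $i$th argument, and let $\Lambda=\sum_i\Lambda_i$.

Let $f^L$ and $f^U$ be the minimum and maximum of $f$. A *bound set* for $f$ is a finite subset of $[f^L,f^U]$ that contains both endpoints. The best convex underestimator with upper bound $a$ and the best concave overestimator with lower bound $a$ are

$$u(x,a)=\operatorname{conv}(\min\{f,a\})(x),\qquad o(x,a)=\operatorname{conc}(\max\{f,a\})(x).$$

The value $u(x,a)$ is the infimum of $\mathbb E\min\{f(Y),a\}$ over random points $Y\in X$ with mean $x$. It is therefore concave, nondecreasing and $1$-Lipschitz in $a$, and it depends only on the variables of $f$. The function $1-o(x,1-a)$ is the corresponding underestimator of $1-f$.

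Given bound sets $A=(A_1,\dots,A_d)$, the polytope of [8] takes the form

$$P=\bigl\{(z,u,o)\bigm| f_i^L\le u_{ia}\le\min\{z_i,a\},\ \max\{z_i,a\}\le o_{ia}\le f_i^U\ \ \forall i,\ \forall a\in A_i\bigr\},$$

where $z_i$ represents $f_i(x)$. Let $\Phi^P$ be the graph of $\phi(z)$ over $P$. The composite relaxation $R(A)$ consists of the points $(x,z,\mu)$, with $x\in X$, for which some $(z,u,o,\mu)\in\operatorname{conv}(\Phi^P)$ satisfies $u_{ia}\ge u_i(x,a)$ and $o_{ia}\le o_i(x,a)$ for all $i$ and $a\in A_i$; see [8, Appendix A.1]. Any other convex and concave estimators with these bounds give a relaxation that contains $R(A)$.

**Lemma 1** *A point $(x,z,\mu)$ belongs to $R(A)$ if and only if there is a random vector $Z\in\prod_i[f_i^L,f_i^U]$ with $\mathbb EZ=z$, $\mathbb E\phi(Z)=\mu$, and*

$$\mathbb E\min\{Z_i,a\}\ge u_i(x,a),\qquad\mathbb E\max\{Z_i,a\}\le o_i(x,a)\qquad\forall i,\ \forall a\in A_i.\tag{3}$$

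**Proof** A point of $\operatorname{conv}(\Phi^P)$ is the mean of a random point of $\Phi^P$, and the inequalities defining $P$ give (3) for its $z$-component. Conversely, given $Z$, use the random point with coordinates $\min\{Z_i,a\}$ and $\max\{Z_i,a\}$. □

The *limiting relaxation* is $R_\infty=\bigcap_AR(A)$. We define $\operatorname{gap}(A)$ as the infimum of all $\gamma$ such that, for every $(x,z,\mu)\in R(A)$, there is $(x,z,\mu')\in R_\infty$ with $|\mu-\mu'|\le\gamma$. Since $(x,z)$ is held fixed, an upper bound on the gap remains valid under any additional constraints on $(x,z)$.

### 3.2 The main result

Let $r_m(n)$ be as in the table in Sect. 1.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following hold for every $n\ge2$.*

*(a) Each $f\in\mathcal F_m$ can be assigned a bound set with at most $n$ elements so that, for all $f_1,\dots,f_d\in\mathcal F_m$ and every Lipschitz outer-function, $\operatorname{gap}(A)\le C\Lambda\,r_m(n)$.*

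*(b) For $m\le4$, there is a convex $f\in\mathcal F_m$ on $[0,1]^m$ with the following property. Consider the product of $f_1=f(x)$ and $f_2=t$ over $[0,1]^{m+1}$. If $|A_1|\le n$, then the underestimator of $tf(x)$ given by $R(A)$ lies at least $c\,r_m(n)$ below that given by $R_\infty$, on a set of volume at least $c$. In particular, $\operatorname{gap}(A)\ge c\,r_m(n)$. For $m=4$, the function $f$ does not depend on $n$.*

Since $\mathcal F_4\subseteq\mathcal F_m$ for $m\ge4$, the rate in (a) is sharp for every $m$. The rest of this section reduces (a) to a problem in convex geometry. Both parts are proved in Sect. 4.

### 3.3 Eliminating the outer-function

For a function $f$ with bound set $A$, let $\hat u(x,\cdot)$ and $\hat o(x,\cdot)$ be the piecewise-linear interpolants of $u(x,\cdot)$ and $o(x,\cdot)$ at the points of $A$. Define

$$e(A)=\sup\bigl\{\max\{u(x,a)-\hat u(x,a),\ \hat o(x,a)-o(x,a)\}\bigm| x\in X,\ a\in[f^L,f^U]\bigr\}.$$

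**Proposition 1** *Let $e_i$ denote $e(A_i)$ for the function $f_i$. Then $\operatorname{gap}(A)\le2\sum_i\Lambda_ie_i$.*

**Proof** Let $Z$ represent $(x,z,\mu)\in R(A)$ as in Lemma 1, and fix $i$. Since $\mathbb E\min\{Z_i,a\}$ is concave in $a$ and $\mathbb E\max\{Z_i,a\}$ is convex in $a$, the inequalities (3) hold for all $a\in[f_i^L,f_i^U]$ with a violation of at most $e_i$. Moreover, (3) at the two endpoints and monotonicity in $a$ give

$$u_i(x,a)\le\min\{z_i,a\},\qquad o_i(x,a)\ge\max\{z_i,a\}.\tag{4}$$

We construct $Z_i'$ that satisfies (3) for all $a$. If $e_i=0$, let $Z_i'=Z_i$. If $\mathbb E(Z_i-z_i)_+\le e_i$, let $Z_i'=z_i$ and use (4). Otherwise, choose $\alpha<z_i<\beta$ with

$$\mathbb E(\alpha-Z_i)_+=\mathbb E(Z_i-\beta)_+=e_i,$$

and let $Z_i'$ be the projection of $Z_i$ onto $[\alpha,\beta]$. This preserves the mean. For $a\in[\alpha,\beta]$, it raises $\mathbb E\min\{Z_i,a\}$ by $e_i$ and lowers $\mathbb E\max\{Z_i,a\}$ by $e_i$. For any other $a$, the variable $Z_i'$ lies on one side of $a$, so (4) applies.

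In every case, $Z_i'\in[f_i^L,f_i^U]$, $\mathbb EZ_i'=z_i$, and $\mathbb E|Z_i-Z_i'|\le2e_i$. By Lemma 1, $(x,z,\mathbb E\phi(Z'))\in R_\infty$. The Lipschitz property of $\phi$ completes the proof. □

For a single $x$, a suitable choice of $n$ nodes interpolates $u(x,\cdot)$ within $O(n^{-2})$ [15]. The difficulty is that the same nodes must serve every $x$.

### 3.4 Reducing the choice of bounds to slicing a convex set

Let $K\subseteq[0,1]^m\times[0,1]$ be nonempty, compact and convex. We call the last coordinate of a point its *height*. A finite set $S$ of heights attained in $K$ is an *$\varepsilon$-slicing* if every point of $K$ is within $\ell_1$-distance $\varepsilon$ of $\operatorname{conv}\{(\xi,a)\in K\mid a\in S\}$.

Regard $g\in\mathcal F_m$ as a function on $[0,1]^m$. For a vertex $v$ of this cube, define

$$K(g,v)=\Bigl\{(\xi,a)\in[0,1]^m\times[g^L,g^U]\Bigm| a-\sum_j\xi_j|y_j-v_j|\le g(y)\ \ \forall y\in[0,1]^m\Bigr\}.$$

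The points of this compact convex set are affine underestimators of $g$ that attain their maximum $a$ at $v$.

**Proposition 2** *Let $f\in\mathcal F_m$. Suppose that each of the sets $K(f,v)$ and $K(1-f,v)$ has an $\varepsilon$-slicing with at most $s$ elements. Then $f$ has a bound set $A$ with $|A|\le2^{m+1}s+2$ and $e(A)\le2\varepsilon$.*

**Proof** Let $A$ consist of $f^L$, $f^U$, the slicings of the sets $K(f,v)$, and the images under $a\mapsto1-a$ of the slicings of the sets $K(1-f,v)$. By symmetry, it suffices to show that $u-\hat u\le2\varepsilon$.

Fix $x$ and $a$. The value $u(x,a)$ is the supremum of $\ell(x)$ over affine functions $\ell\le\min\{f,a\}$. If the coefficient of $y_1$ in $\ell$ exceeds $1$, replace $\ell(y)$ by $\ell(1,y_2,\dots,y_m)-(1-y_1)$. The new function is at least $\ell$ on the cube, and it remains below $\min\{f,a\}$ by the Lipschitz property. The same argument applies to the other variables and to coefficients below $-1$. By compactness, the supremum is attained by some $\ell$ whose slopes lie in $[-1,1]$.

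Let $\ell$ attain its maximum $a'$ at the vertex $v$. Then $f^L\le\ell(x)\le a'\le a$, so $\ell$ corresponds to a point of $K(f,v)$. Hence there are affine functions $\ell_j\le\min\{f,a_j\}$, with $a_j\in A$, and convex multipliers $\lambda_j$ such that

$$\sum_j\lambda_j\ell_j(x)\ge\ell(x)-\varepsilon,\qquad\tilde a:=\sum_j\lambda_ja_j\le a+\varepsilon.$$

Since $\hat u(x,\cdot)$ is nondecreasing, $1$-Lipschitz and concave,

$$\hat u(x,a)\ge\hat u(x,\tilde a)-\varepsilon\ge\sum_j\lambda_ju(x,a_j)-\varepsilon\ge u(x,a)-2\varepsilon.\qquad\square$$

## 4 Sharp rates of convergence

### 4.1 A packing problem for ordered points

For $\theta\in\mathbb R^{m+1}$ and $\zeta\in K$, let $\Delta_\theta(\zeta)=\max_{\zeta'\in K}\langle\theta,\zeta'-\zeta\rangle$. For $\eta>0$, let $I_\eta(\theta)$ be the set of heights of the points with $\Delta_\theta\le\eta$. This set is a compact interval.

**Lemma 2** *(i) A finite set of heights is an $\varepsilon$-slicing if and only if it meets $I_{\varepsilon\|\theta\|_\infty}(\theta)$ for every $\theta\ne0$.*

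*(ii) If $\zeta$ and $\zeta'$ maximize $\theta$ and $\theta'$ over $K$, then $\Delta_\theta(\zeta')+\Delta_{\theta'}(\zeta)=\langle\theta-\theta',\zeta-\zeta'\rangle$.*

*(iii) If $\zeta$ maximizes $\theta$ and has height $a$, and $\zeta'\in K$ has height $a'$, then*

$$|a-a'|\le|I_\eta(\theta)|\max\{1,\Delta_\theta(\zeta')/\eta\}.$$

**Proof** Part (i) follows by comparing support functions, and (ii) by expanding the inner product. For (iii), move from $\zeta$ toward $\zeta'$ by the fraction $1/\max\{1,\Delta_\theta(\zeta')/\eta\}$. The resulting point satisfies $\Delta_\theta\le\eta$. □

Let $N_k(\delta)$ be the largest $N$ for which there are $w_1,\dots,w_N\in[0,1]^k$ with

$$\|w_i-w_j\|_\infty^2\ge\delta|i-j|\qquad\text{for all }i,j.$$

The definition gives

$$N_0(\delta)=1,\qquad N_1(\delta)\le1+\delta^{-1/2},\qquad N_k(\delta)\le1+\delta^{-1}.\tag{5}$$

**Theorem 2** *For $0<\varepsilon\le1$, every nonempty compact convex set $K\subseteq[0,1]^{m+1}$ has an $\varepsilon$-slicing with at most $Cm^2\sqrt{N/\varepsilon}$ elements, where $N=N_{m-1}(\varepsilon/(5m))$ and $C$ is an absolute constant.*

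**Proof** The claim is trivial if $K$ has only one height. Otherwise, stretch the heights so that they fill $[0,1]$, which does not decrease distances. We put $0$ and $1$ in the slicing and verify Lemma 2(i).

Write $\theta=(y,t)$ with $y\in\mathbb R^m$. The heights $0$ and $1$ handle $y=0$, so assume that $\|y\|_\infty=1$. Every point of height $1$ (if $t\ge0$) or of height $0$ (if $t\le0$) has $\Delta_\theta\le m$. Hence these two heights also handle $|t|\ge m/\varepsilon$.

Divide the remaining directions into classes. A class is specified by a facet of $[-1,1]^m$ that contains $y$, and by $T\in\{1,2,4,\dots\}$ with $T\le\|\theta\|_\infty<2T$. Fix a class and let $\eta=\varepsilon T$, so that $\eta\le m$. It suffices to meet all the intervals $I_\eta(\theta)$ of the class. A family of compact subintervals of $[0,1]$ with at most $\nu$ pairwise disjoint members can be met by $\nu$ points. We therefore bound the size of a pairwise disjoint subfamily.

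We have $\Delta_\theta\le m+2T\le3mT$ on $K$. Applying Lemma 2(iii) with $|a-a'|\ge\frac12$ shows that every interval has length at least $\varepsilon/(6m)$. Let $h\ge\varepsilon/(6m)$ be an integer power of $2$, and let $\nu_h$ be the number of intervals in the subfamily with length in $(h/2,h]$. We bound $\nu_h$ in two ways.

First, suppose that $T\ge2$ and $t>0$, so that $t\ge T$. Comparison with a point of height $1$ gives $t(1-a)\le m+\eta\le2m$ for all $a\in I_\eta(\theta)$. The case $t<0$ is symmetric. Thus the intervals lie in a set of length at most $4m/T$, which is also true when $T=1$. Hence

$$\nu_h\le\frac{8m}{Th}.\tag{6}$$

Second, split the range $[-2T,2T]$ of $t$ into $\lceil4h/\varepsilon\rceil\le10mh/\varepsilon$ pieces, each of length at most $\eta/h$. Consider the intervals counted by $\nu_h$ whose directions have $t$ in one piece. Order them from left to right and keep the first, the third, and so on. Let $\theta_j=(y_j,t_j)$ be the directions of the kept intervals, and let $\zeta_j=(\xi_j,a_j)$ maximize $\theta_j$. Consecutive kept intervals are separated by a discarded one, so $|a_i-a_j|\ge|i-j|h/2$.

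For $i\ne j$, we have $a_j\notin I_\eta(\theta_i)$, so $\Delta_{\theta_i}(\zeta_j)>\eta$. Lemma 2(iii) then gives $\Delta_{\theta_i}(\zeta_j)\ge\eta|a_i-a_j|/h$. By Lemma 2(ii),

$$\langle y_i-y_j,\xi_i-\xi_j\rangle\ge\Bigl(\frac{2\eta}h-|t_i-t_j|\Bigr)|a_i-a_j|\ge\frac\varepsilon2|i-j|.\tag{7}$$

The vectors $y_j$ agree in one coordinate because they lie on a common facet. Delete this coordinate from $(y_j+\xi_j+\mathbf 1)/3$ to obtain $w_j\in[0,1]^{m-1}$. Since $\alpha\beta\le(\alpha+\beta)^2/4$, the left-hand side of (7) is at most $\frac94(m-1)\|w_i-w_j\|_\infty^2$. Thus $\|w_i-w_j\|_\infty^2\ge\varepsilon|i-j|/(5m)$, and at most $N$ intervals were kept. (If $m=1$, the left-hand side of (7) is zero, and at most one was kept.) Hence

$$\nu_h\le\frac{20mNh}{\varepsilon}.\tag{8}$$

By (1), (6) and (8), $\sum_h\nu_h\le4\sqrt{160}\,m\sqrt{N/(T\varepsilon)}$. Summing over $T$ and over the $2m$ facets proves the result. □

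### 4.2 The packing problem in the plane

The estimates in (5) suffice unless $m=3$. In that case, we need to gain two logarithmic factors.

**Proposition 3** *There is an absolute constant $C$ such that $N_2(\delta)\le C/\bigl(\delta\log^2(2/\delta)\bigr)$ for $0<\delta\le1$.*

**Proof** Let $D_k$ be the least $D$ such that $[0,D]^2$ contains points $w_i=(x_i,y_i)$, $0\le i<4^k$, with $\|w_i-w_j\|_\infty^2\ge|i-j|$. Let $\kappa_k=1+2^{-k}D_k$. We will show that

$$\sum_{l=0}^k\kappa_l\le16\kappa_k^2.\tag{9}$$

Fix points that attain $D_k$. For $0\le l\le k$, partition the indices into $4^{k-l}$ *blocks of level $l$*, each consisting of $4^l$ consecutive indices. For such a block $B$, let

$$H_B=\bigcup_{i\in B}[x_i-2^{l-1},x_i+2^{l-1}],\qquad V_B=\bigcup_{i\in B}[y_i-2^{l-1},y_i+2^{l-1}].$$

We first show that one of these sets is long. Replace each $y_i$, $i\in B$, by $|V_B\cap(-\infty,y_i]|$. The new values lie in an interval of length $|V_B|-2^l$, and two of them differ by at least $\min\{|y_i-y_j|,2^l\}$. Transform the $x_i$ in the same way. Since $|i-j|<4^l$ within $B$, the new points still satisfy the distance condition. Therefore,

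$$|H_B|+|V_B|\ge D_l+2^l=2^l\kappa_l.\tag{10}$$

Next, we show that few of the sets $V_B$ contain a given $y\in\mathbb R$. Let $\rho_i=|y_i-y|$. Scan the intervals $[x_i-\rho_i,x_i+\rho_i]$ in nondecreasing order of $\rho_i$, and select each one that is disjoint from those already selected. Every interval $i$ meets a selected interval $j$ with $\rho_j\le\rho_i$. For this $j$, we have $\|w_i-w_j\|_\infty\le2\rho_i$, and so

$$|i-j|\le4\rho_i^2.\tag{11}$$

List the selected indices as $j_1,j_2,\dots$ in increasing order of abscissa, and let $g_q=|j_{q+1}-j_q|$. Distinct selected indices satisfy $|x_i-x_j|>\rho_i+\rho_j\ge|y_i-y_j|$. Hence $\sqrt{g_q}\le x_{j_{q+1}}-x_{j_q}$, and

$$\sum_q\sqrt{g_q}\le D_k.\tag{12}$$

Let $n_l(y)$ be the number of blocks $B$ of level $l$ with $y\in V_B$. Each such block contains an index $i$ with $\rho_i\le2^{l-1}$. By (11), the real interval $[\min B,\min B+4^l)$ lies within distance $2\cdot4^l$ of a selected index. These intervals are disjoint. The set of reals within distance $2\cdot 4^l$ of a selected index has length at most $4^{l+1}+\sum_q\min\{g_q,4^{l+1}\}$. Therefore,

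$$2^ln_l(y)\le4\cdot2^l+\sum_q\min\{g_q2^{-l},4\cdot2^l\}.$$

Summing over $l$ and using (1) and (12), we obtain

$$\sum_{l=0}^k2^ln_l(y)\le8\cdot2^k+8D_k=8\cdot2^k\kappa_k.$$

All the sets $V_B$ lie in one interval of length $2^k\kappa_k$. Integrating over $y$ gives $\sum_l2^l\sum_B|V_B|\le8\cdot4^k\kappa_k^2$, where the inner sum is over blocks of level $l$. The same holds for the sets $H_B$. Adding the two inequalities and applying (10) proves (9).

We claim that $\kappa_k\ge(k+1)/32$. This holds for $k=0$. If it holds for all smaller indices, then (9) gives $16\kappa_k^2-\kappa_k\ge k(k+1)/64$. The function $16\kappa^2-\kappa$ is increasing for $\kappa\ge1/32$ and equals $(k-1)(k+1)/64$ at $\kappa=(k+1)/32$. Since $\kappa_k\ge1$, the claim follows.

For $k\ge1$, we have $D_k\ge\sqrt{4^k-1}\ge2^{k-1}$, so $3D_k\ge2^k\kappa_k\ge2^k(k+1)/32$. Now let $N=N_2(\delta)$, and choose $k$ with $4^k\le N<4^{k+1}$. Rescaling gives $D_k\le\delta^{-1/2}$. Thus $N\log^2N=O(1/\delta)$, which implies the result. □

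**Proof of Theorem 1(a)** The slopes of $u(x,\cdot)$ and $o(x,\cdot)$ lie in $[0,1]$. Hence $n$ equally spaced bounds give $e(A)\le\frac1{4(n-1)}$. By Proposition 1, this settles $m\ge4$, as well as any bounded range of $n$.

For $m=1,2,3$, Theorem 2, together with (5) and Proposition 3, gives $\varepsilon$-slicings of sizes

$$O(\varepsilon^{-1/2}),\qquad O(\varepsilon^{-3/4}),\qquad O\Bigl(\frac1{\varepsilon\log(2/\varepsilon)}\Bigr),$$

respectively. Let $\varepsilon$ be a sufficiently large constant multiple of $r_m(n)$. For large $n$, Proposition 2 gives a bound set with at most $n$ elements and $e(A)\le2\varepsilon$. Proposition 1 completes the proof. □

### 4.3 Inner-functions that need many bounds

We first extend Example 1 so that it accounts for all inequalities of $R(A)$. A function of several variables is called nonincreasing if it is so in each variable.

**Lemma 3** *Let $f\in\mathcal F_m$ be nonincreasing on $[0,1]^m$, and consider the product of $f_1=f(x)$ and $f_2=t$. Let $0<p<t<1-p$ and $x/(t-p)\in[0,1]^m$. Let $\ell\le f$ be a nonincreasing affine function such that $\ell=f$ at $x/t$ and $f-\ell\le\rho$ at the two points $x/(t\pm p)$. Assume that $|b-\ell(0)|\ge h$ for all $b\in A_1$, and that $\sigma:=ph-\rho>0$.*

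*Then every point of $R_\infty$ over $(x,t)$ has $\mu\ge tf(x/t)$, whereas $R(A)$ has a point over $(x,t)$ with $\mu=tf(x/t)-\sigma$.*

**Proof** Let $a=\ell(0)$. Then $a\in[f^L,f^U]$ and $\ell\le\min\{f,a\}$. Also, $t'\ell(x/t')=\ell(x)-(1-t')a$ for every $t'>0$.

For $Z_2\in[0,1]$, we have $Z_1Z_2\ge\min\{Z_1,a\}-a(1-Z_2)$. Lemma 1, applied with a bound set that contains $a$, shows that points of $R_\infty$ over $(x,t)$ satisfy $\mu\ge\ell(x)-a(1-t)=tf(x/t)$.

Now let $b\in A_1$. Take $t'=t+p$ if $b>a$, and $t'=t-p$ otherwise. Since $x=t'(x/t')+(1-t')0$,

$$u_1(x,b)\le t'f(x/t')+(1-t')b\le\ell(x)+(1-t')(b-a)+\rho\le t\omega+(1-t)b,\tag{13}$$

where $\omega=f(x/t)-\sigma/t$. For $b=f^L$, the left-hand side equals $f^L$, so $\omega\ge f^L$.

Consider the random point that equals $(x/t,1)$ with probability $t$ and $(0,0)$ otherwise. Its mean is $(x,t)$, so its inner-function values satisfy (3) by Jensen's inequality. Obtain $Z$ from these values by lowering $f(x/t)$ to $\omega$. This can violate only the underestimator inequalities of $f_1$. Since $f(0)=f^U$,

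$$\mathbb E\min\{Z_1,b\}=\min\{b,\ t\omega+(1-t)b\},$$

and these inequalities hold by (13). Finally, $\mathbb EZ_1Z_2=t\omega=tf(x/t)-\sigma$. □

To apply Lemma 3 on a large set, we need packings of positive volume.

**Definition 1** Let $M$ and $N$ be positive integers. An *$(M,N)$-terrace* in $[0,1]^k$ is a compact set $W$ of volume at least $2^{-9}$, with a function $\psi:W\to[0,1]$, such that:

1. $|\psi(v)-\psi(w)|\le M^2\|v-w\|_2^2$ for all $v,w\in W$;
2. the preimage under $\psi$ of every open interval of length $1/N$ has volume at most $\operatorname{vol}(W)/N$.

For $k=0$, the cube is a point of volume one. □

**Lemma 4** *For every integer $J\ge2$, there is a $(J,1)$-terrace for $k=0$, a $(2J,J^2)$-terrace for $k=1$, and a $(4J,4^J)$-terrace for $k=2$. For $k=3$, there is a single pair $(W,\psi)$ that is a $(32,N)$-terrace for every $N$.*

**Proof** See Appendix A.1. □

**Proof of Theorem 1(b)** Let $(W,\psi)$ be an $(M,N)$-terrace in $[0,1]^{m-1}$ with $MN\ge2n$. Put $\beta=\psi/(4M)$ and $\tau_l=1+(l-\frac12)/M$ for $l=1,\dots,M$. For $v\in W$, consider the affine functions

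$$\lambda_{v,l}(w,\tau)=\|w\|_2^2-\|w-v\|_2^2+\tau^2-(\tau-\tau_l)^2+\beta(v)(\tau-\tau_l).$$

We claim that

$$\lambda_{w,l}(w,\tau)=\max_{v,l'}\lambda_{v,l'}(w,\tau)\qquad\text{if }w\in W\text{ and }|\tau-\tau_l|\le\tfrac1{4M}.\tag{14}$$

If $l'=l$, the difference $\lambda_{w,l}-\lambda_{v,l'}$ at $(w,\tau)$ equals $\|w-v\|_2^2+(\beta(w)-\beta(v))(\tau-\tau_l)$. This is nonnegative by the first property of a terrace. If $l'\ne l$, then $s:=|\tau-\tau_{l'}|\ge\frac3{4M}$, and the difference is at least $s^2-\frac s{4M}-\frac1{8M^2}>0$. This proves (14).

Write $y\in[0,1]^m$ as $(y_1,y')$, and define

$$\ell_{v,l}(y)=c_0+\tfrac1{16}\Bigl[2\tau_l+\beta(v)-\bigl(\|v\|_2^2+\tau_l^2+\beta(v)\tau_l\bigr)y_1+2\langle v-\mathbf 1,y'\rangle\Bigr].$$

Let $f=\max_{v,l}\ell_{v,l}$, with $c_0$ chosen so that $\min f=0$. The slopes of each $\ell_{v,l}$ are nonpositive. Since $m\le4$, their absolute values sum to at most $13.5/16$. Thus $f$ is convex, nonincreasing, and in $\mathcal F_m$. Moreover,

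$$\ell_{v,l}\bigl((1,w)/\tau\bigr)=c_0+\frac{\lambda_{v,l}(w,\tau)-2\langle\mathbf 1,w\rangle}{16\tau}.$$

Hence $f=\ell_{w,l}$ at $(1,w)/\tau$ whenever the conditions in (14) hold.

Let $|A_1|\le n$ and $h=1/(128MN)$. Give $W\times\{1,\dots,M\}$ the uniform probability measure, and consider

$$\ell_{w,l}(0)=c_0+\frac{\tau_l}8+\frac{\psi(w)}{64M}.$$

An open interval of length $2h$ contains such values for at most one $l$. By the second property of a terrace, it contains $\ell_{w,l}(0)$ with probability at most $1/(MN)$. Therefore, with probability at least $\frac12$, the value $\ell_{w,l}(0)$ is at distance at least $h$ from $A_1$.

For each such pair $(w,l)$, consider the points $(x,t)$ with

$$x=\frac t\tau(1,w),\qquad\tfrac12\le t\le\tfrac34,\qquad|\tau-\tau_l|\le\tfrac1{8M}.$$

The triples $(w,\tau,t)$ have total volume at least $\operatorname{vol}(W)/32$. The map to $(x,t)$ is injective, and its Jacobian has absolute value $t^m/\tau^{m+1}\ge2^{-9}$. These points therefore fill a set of volume at least $2^{-23}$.

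Let $p=1/(32M)$ and $|t'-t|\le p$. Then $x/t'=(1,w)/\tau'$, where $|\tau'-\tau|\le\tau p/t\le\frac1{8M}$. Hence $x/t'$ lies in the cube, and $f=\ell_{w,l}$ there. Lemma 3, with $\rho=0$, shows that the two underestimators differ at $(x,t)$ by at least

$$ph=\frac{2^{-12}}{M^2N}.$$

It remains to choose the terrace from Lemma 4.

- For $m=1$, take $J=2n$. Then $M^2N=4n^2$.
- For $m=2$, take $J=\lceil n^{1/3}\rceil$. Then $M^2N=O(n^{4/3})$.
- For $m=3$, take the least $J\ge2$ with $2J4^J\ge n$. Then $MN=O(n)$ and $M=O(\log n)$.
- For $m=4$, take $N=n$. Then $M^2N=O(n)$. The function $f$ depends only on $W$, $\psi$ and $M$, so it does not depend on $n$. □

The same rates hold for the underlying geometric problem.

**Corollary 1** *Let $\varepsilon_m(n)$ be the infimum of all $\varepsilon$ such that every nonempty compact convex subset of $[0,1]^{m+1}$ has an $\varepsilon$-slicing with at most $n$ elements. For fixed $m$, $\varepsilon_m(n)=\Theta(r_m(n))$.*

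**Proof** The upper bound follows from Theorem 2, (5) and Proposition 3. For $m\le4$, Propositions 1 and 2 and Theorem 1(b) give $8\varepsilon_m(n)\ge c\,r_m(2^{m+1}n+2)$. For $m>4$, we have $\varepsilon_m(n)\ge\varepsilon_4(n)$. □

## 5 Extensions: factorable inner-functions and simultaneous hulls

We now show that the slow rates cannot persist for a fixed Lipschitz inner-function given by one of the usual expressions. Fix an o-minimal expansion of the real field. We use two standard facts [16, Chaps. 3 and 6]:

- Every definable family of nonempty sets has a definable selection.
- For every definable family of univariate functions on intervals, there is an integer $B$ such that removing at most $B$ points from the domain of any member leaves intervals on which that member is monotone.

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [17]. It defines every function built from finitely many arithmetic operations, real powers, exponentials, logarithms, maxima, minima, and sines and cosines of bounded arguments.

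**Theorem 3** *Let $\mathcal G\subseteq\mathcal F_m$ be a definable family. There is a constant $C_{\mathcal G}$ such that, for every $n\ge2$, each $f\in\mathcal G$ has a bound set with at most $n$ elements and $e(A)\le C_{\mathcal G}n^{-2}$. With these bound sets, $\operatorname{gap}(A)\le2C_{\mathcal G}\Lambda n^{-2}$ for all $f_1,\dots,f_d\in\mathcal G$ and every Lipschitz outer-function.*

**Proof** The sets $K(f,v)$ and $K(1-f,v)$, for $f\in\mathcal G$, form a definable family. By Propositions 1 and 2, it suffices to give each member $K$ an $\varepsilon$-slicing of size $O(\varepsilon^{-1/2})$, with a constant that depends only on $\mathcal G$.

For $\|\theta\|_\infty=1$, let $b(\theta)=\max I_\varepsilon(\theta)$. Every point with $\Delta_\theta\le\varepsilon$ is a limit of points with $\Delta_\theta<\varepsilon$, and $\Delta_\theta(\zeta)$ is continuous in $\theta$. Hence $b$ is lower semicontinuous.

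Every nonempty slice of $K$ contains a boundary point of $K$. Thus, for each height $a$, the directions $\theta$ with $\|\theta\|_\infty=1$ that have a maximizer of height $a$ form a nonempty compact set. Choose $\theta(a)$ in this set to minimize $b$, and let $\zeta(a)$ be a maximizer of $\theta(a)$ of height $a$. We make these choices definably in $(K,\varepsilon,a)$.

The $2(m+1)$ coordinates of $(\theta(a),\zeta(a))$ take values in $[-1,1]$. They are piecewise monotone in $a$, with a number of pieces bounded independently of $K$ and $\varepsilon$. Hence there is a set $S$ of $O(\varepsilon^{-1/2})$ heights, including the two extreme ones, with the following property. On each open interval between consecutive elements of $S$, every coordinate varies by at most $\sqrt{\varepsilon/(m+1)}$.

Let $(a^-,a^+)$ be one of these intervals. For $a,a'\in(a^-,a^+)$, Lemma 2(ii) gives

$$\Delta_{\theta(a)}(\zeta(a'))\le\langle\theta(a)-\theta(a'),\zeta(a)-\zeta(a')\rangle\le\varepsilon.$$

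Letting $a'$ tend to $a^+$, we obtain $b(\theta(a))\ge a^+$.

Finally, let $\|\theta\|_\infty=1$, and let $a$ be the height of a maximizer of $\theta$. If $a\in S$, then $S$ meets $I_\varepsilon(\theta)$. Otherwise, $a$ lies in some $(a^-,a^+)$. The choice of $\theta(a)$ gives $b(\theta)\ge b(\theta(a))\ge a^+$, so $a^+\in I_\varepsilon(\theta)$. By Lemma 2(i), $S$ is an $\varepsilon$-slicing. □

In particular, one constant serves all polynomials in $\mathcal F_m$ of a given degree. Example 1 shows that equally spaced bounds need not attain this rate. The next example shows that the exponent cannot be improved.

**Example 2** Let $f(y)=(1-y)^2/2$ on $[0,1]$, and let $|A_1|\le n$. The tangent $\ell$ at $y$ has $\ell(0)=(1-y^2)/2$. For $y\in[\frac14,\frac12]$, these values fill an interval of length $\frac3{32}$, so one of them is at distance at least $h=1/(32n)$ from $A_1$. Apply Lemma 3 with $t=\frac12$, $x=y/2$ and $p=h/4$. The points $x/(t\pm p)$ are within $2p$ of $y$, so we may take $\rho=2p^2$. For the product $tf(x)$, this gives $\operatorname{gap}(A)\ge h^2/8=2^{-13}n^{-2}$. □

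**Remark 1** The vector $Z'$ in the proof of Proposition 1 does not depend on $\phi$. Therefore, Theorems 1(a) and 3 also hold when a vector of outer-functions is convexified simultaneously over $P$, as in Sect. 5 of [8]. The gap and the Lipschitz constants may be measured in any common norm. □

## 6 Conclusions

In this paper, we determined the worst-case rate at which composite relaxations of Lipschitz functions over a box approach their limit. For a tolerance $\varepsilon$, the number of bounds needed has order $\varepsilon^{-1/2}$, $\varepsilon^{-3/4}$, $(\varepsilon\log(1/\varepsilon))^{-1}$ and $\varepsilon^{-1}$ for inner-functions of one, two, three, and at least four variables. For fixed definable Lipschitz inner-functions, $O(\varepsilon^{-1/2})$ bounds suffice in any dimension. The polytope $Q$ then has $O(\varepsilon^{-d/2})$ vertices, compared with the $O(\varepsilon^{-d})$ guaranteed by equal spacing. Our placements are existence results. Computing them efficiently for particular classes of inner-functions, perhaps by adapting sandwich algorithms [5,15], remains open.

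## A Appendix

### A.1 Proof of Lemma 4

**Proof** For $k=0$, take $\psi=0$.

For $k=1$, let $N=J^2$. Let $W$ be the union of the intervals $[\nu/N,(\nu+\frac12)/N]$ for $0\le\nu<N$, and let $\psi=\nu/N$ on the interval with index $\nu$. Points in intervals $\nu\ne\nu'$ are at distance at least $|\nu-\nu'|/(2N)$. This gives the first property with $M^2=4N$. The second property holds because an open interval of length $1/N$ contains at most one value of $\psi$.

For $k\in\{2,3\}$, let $[0,1]^k$ be the cube of generation $0$. Replace each cube of generation $j$, of side $s_j$, by its $2^k$ corner cubes of side $s_{j+1}=(1-\gamma_j)s_j/2$, and label them $0,\dots,2^k-1$. A point with successive labels $d_1,d_2,\dots$ receives the value $\psi=\sum_jd_j2^{-kj}$. If the last cube that contains both $v$ and $w$ has generation $j$ and is subdivided, then

$$|\psi(v)-\psi(w)|\le2^{-kj},\qquad\|v-w\|_2\ge\gamma_js_j.\tag{15}$$

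For $k=2$, take $\gamma_j=1/J$, and let $W$ be the union of the squares of generation $J$. Since $(1-1/J)^J\ge\frac14$, we have $s_j\ge2^{-j}/4$ and $\operatorname{vol}(W)\ge\frac1{16}$. By (15), the first property holds with $M=4J$. The function $\psi$ takes each value $\nu4^{-J}$, $0\le\nu<4^J$, on exactly one square. This gives the second property with $N=4^J$.

For $k=3$, take $\gamma_j=2^{-j/2}/4$, and let $W$ be the set of points that lie in a cube of every generation. Since $\sum_{j\ge0}\gamma_j<\frac78$, we have $s_j\ge2^{-j}/8$ and $\operatorname{vol}(W)\ge2^{-9}$. Thus $\gamma_js_j\ge2^{-3j/2}/32$, and (15) gives the first property with $M=32$. The cubes of each generation contain congruent parts of $W$, so $\psi$ is uniformly distributed on $[0,1]$. The second property therefore holds for every $N$. □
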